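# On the Reach of Implicit Regularization in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith, Dherin, Barrett and De showed that, after one epoch of $m$ shuffled minibatches with learning rate $\epsilon$, the mean iterate of stochastic gradient descent (SGD) follows gradient flow on a modified loss, up to an error $O(m^3\epsilon^3)$. We show that the sharp order of this error is $m^2\epsilon^3$, and we give an explicit correction which reduces it to $O(m\epsilon^3)$ whenever $m\epsilon$ is bounded. Near a manifold of minima we remove the restrictions to the mean, to one epoch, and to bounded $m\epsilon$. If the gradient noise has scale $\sigma$, individual runs follow an explicit deterministic flow for order $(\epsilon\sigma)^{-2}$ steps, with an error of the optimal order $\epsilon\sigma\sqrt m$, at any stable learning rate. For short epochs this flow descends the known implicit regularizer. In general it can have periodic orbits, so it is not a gradient flow.

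## 1 Introduction

A finite learning rate changes the path taken by a gradient method. Barrett & Dherin (2021) described this change for gradient descent (GD) by a modified loss, and Smith et al. (2021) did the same for SGD with random shuffling. The theorem of Smith et al. concerns the mean iterate after a single epoch, and it requires $m\epsilon$ to be small. Moreover, the regularizer moves the iterate by order $m\epsilon^2$ per epoch, so their error bound resolves it only when $m^2\epsilon\ll1$.

The closest later work is Beneventano (2023). He drops the condition $m\epsilon\|\nabla^2C\|\ll1$ on the loss $C$, keeps $m\epsilon\|\nabla C\|\ll1$, and finds that the mean effect of an epoch is a Hessian-weighted penalty on the gradient covariance. He argues from this local calculation that SGD travels along manifolds of minima. Shaw & Whalley (2025) and Emmanouilidis et al. (2026) study the long-run bias under strong convexity or quasi-strong monotonicity, where there is no choice between minima. Perko (2025) proposes continuous-time models of shuffling, and leaves a rigorous approximation theory open.

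For independently sampled minibatches, Li et al. (2022), building on Katzenberger (1991), proved that SGD converges to a diffusion on the manifold of minima. Cowsik et al. (2022) treat small noise at a finite learning rate. We borrow from these works the idea of tracking the limit point of the noiseless dynamics. Their theorems need martingale noise, which shuffling does not provide.

**Main Result.** Fix smooth minibatch costs $\hat C_0,\dots,\hat C_{m-1}$ on $\mathbb R^d$, with $m\ge2$, and write $\langle\cdot\rangle$ for the average over the batch index $j$. Put
$$C=\langle\hat C_j\rangle,\qquad \xi_j=\nabla\hat C_j-\nabla C,\qquad h=m\epsilon .$$
One epoch consists of the updates $\omega_{k+1}=\omega_k-\epsilon\nabla\hat C_{\pi(k)}(\omega_k)$, where $\pi$ is a uniformly random permutation. Different epochs use independent permutations. The modified loss is
$$\widetilde C_{SGD}=C+\epsilon C_{reg},\qquad C_{reg}=\tfrac14\langle|\nabla\hat C_j|^2\rangle .$$
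Let $\omega(t)$ be its gradient flow from $\omega_0$. Smith et al. proved that $\mathbb E\,\omega_m=\omega(h)+O(m^3\epsilon^3)$.

Our first theorem makes no assumption on the shape of the loss. Define the operators $X=-\nabla C\cdot\nabla$ and $Y_j=\xi_j\cdot\nabla$. Thus $e^{tX}\varphi$ is $\varphi$ composed with the time-$t$ gradient flow of $C$.

**Theorem 1.** *Suppose that each derivative of positive order of the $\hat C_j$, and of a test function $\varphi$, is bounded uniformly in $j$ and $m$. Let $h\le T$, and define*
$$Q(s,t)=\big\langle e^{sX}Y_je^{(t-s)X}Y_je^{(h-t)X}\varphi\big\rangle(\omega_0).$$
*Then, with constants independent of $m$ and $\epsilon$,*
$$\mathbb E\varphi(\omega_m)=\varphi(\omega(h))+\frac\epsilon2\int_0^hQ(t,t)\,dt-\frac\epsilon h\iint_{0<s<t<h}Q(s,t)\,ds\,dt+O(m\epsilon^3).\tag{1}$$
*In particular,*
$$\mathbb E\varphi(\omega_m)=\varphi(\omega(h))+\frac{m^2\epsilon^3}{12}\big\langle[Y_j,[Y_j,X]]\varphi\big\rangle(\omega_0)+O(m\epsilon^3+m^3\epsilon^4).\tag{2}$$

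Taking $\varphi(\omega)=\omega$ gives the mean iterate. The remainder in Equation 1 is smaller than the scale $m\epsilon^2$ of the regularizer by a factor $\epsilon$, however many batches there are.

A regularizer can choose between minima only by acting over many epochs. To describe this we make the following assumption.

**Assumption M.** The loss $C$ is fixed. On a smooth embedded submanifold $M$ we have $\nabla C=0$, and $H=\nabla^2C$ is positive semidefinite with kernel equal to the tangent space. The set $M_0\subset M$ is compact, and $\epsilon\le\epsilon_0$, where $\epsilon_0\lambda_{\max}(H)<2$ on $M_0$. On a fixed neighborhood of $M_0$ we have $|D^r\xi_j|\le K_r\sigma$ for all $r\ge0$, where $0<\sigma\le1$.

At a point of $M_0$, let $P$ be the orthogonal projection onto the tangent space. Let $e_\alpha$ be an orthonormal eigenbasis of $H$ with eigenvalues $\lambda_\alpha$, and let $F_{\alpha\beta}=\langle(\xi_j\cdot e_\alpha)(\xi_j\cdot e_\beta)\rangle$. Define
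$$w(\lambda)=\frac1{m(m-1)}\sum_{0\le i<k<m}(1-\epsilon\lambda)^{k-i-1},$$
and the tangent vector field
$$b=-P\big\langle\nabla^2\hat C_j\,w(H)\nabla\hat C_j\big\rangle-\sum_{\alpha,\beta:\ \lambda_\alpha>0}\frac{\frac12-(1-\epsilon\lambda_\alpha)w(\lambda_\alpha)}{\lambda_\alpha+\lambda_\beta-\epsilon\lambda_\alpha\lambda_\beta}\,F_{\alpha\beta}\,P\nabla^3C[e_\alpha,e_\beta].\tag{3}$$
Finally, put $\nu(\omega)=\operatorname{dist}(\omega,M)$ and
$$\delta=\epsilon\sigma\sqrt m .$$

**Theorem 2.** *Under Assumption M, for each $T>0$ there are $\rho,c,K>0$, independent of $m$, $\epsilon$ and $\sigma$, with the following property. If $\omega_0$ is within $\rho$ of $M_0$, then GD from $\omega_0$ converges to a point $\Phi(\omega_0)\in M$. Suppose that*
$$\dot y=\epsilon\,b(y),\qquad y(0)=\Phi(\omega_0),$$
*and that $y(t)\in M_0$ for $t\le T/(\epsilon\sigma^2)$. Put*
$$\mathrm{err}_n=|\omega_n-y(n\epsilon)|-Ke^{-c\epsilon n}\nu(\omega_0).$$
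*Then for $0<a\le1$, with maxima over all steps $n\le T/(\epsilon\sigma)^2$,*
$$\max_n\mathbb P(\mathrm{err}_n>a)\le\frac{K\delta^2}{a^2},\qquad \mathbb P\Big(\max_n\mathrm{err}_n>a\Big)\le\frac{K\delta^2}{a^4}.\tag{4}$$

Since $b$ has scale $\sigma^2$, this horizon is long enough for $y$ to move a distance of order one. There is no condition on $m\epsilon$. At fixed noise the theorem is informative as soon as $m\epsilon^2\ll1$, and we show that no deterministic description of individual runs exists in general beyond that range.

**Paper structure.** In Section 2 we expand one epoch in powers of $\delta$ and prove Theorem 1. In Section 3 we prove Theorem 2. In Section 4 we examine how the drift depends on the epoch length, and construct a periodic orbit. Three lemmas are proved in the appendices.

## 2 An Error Analysis of One Epoch

We expand around the entire GD trajectory, so that the small parameter is the accumulated noise $\delta$ rather than the elapsed time $h$. Throughout, $\eta=\epsilon\sigma$ and $G=\mathrm{id}-\epsilon\nabla C$, and $G^k$ is the $k$-th iterate of $G$. Constants $K$ and $c$ may change from line to line, but never depend on $m$, $\epsilon$ or $\sigma$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

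### 2.1 An Expansion around Gradient Descent

Let $\mathcal F_k$ be generated by $\pi(0),\dots,\pi(k-1)$. Call a function of several batch indices *centered* if its sum over any one index vanishes. Appendix A proves the following.

**Lemma 1.** *Let $f$ be a centered function of $p$ indices with values in the unit ball of a Hilbert space. Let $k_1,\dots,k_p\in\{k,\dots,m-1\}$ be distinct, and put $Z=f(\pi(k_1),\dots,\pi(k_p))$. For even $q$, with $K$ depending only on $p$ and $q$,*
$$|\mathbb EZ|\le Km^{-\lceil p/2\rceil},\qquad\|\mathbb E[Z\mid\mathcal F_k]\|_q\le K(m-k)^{-p/2}.$$

We apply this in the Sobolev space $\mathcal H=W^{d+1,2}(\mathbb R^d)$, whose norm controls the supremum of a function and of its gradient. The resulting bounds can therefore be evaluated at the random point $\omega_k$.

In this subsection $\omega_{k+1}=G(\omega_k)-\epsilon\xi_{\pi(k)}(\omega_k)$, where the $\xi_j$ are smooth vector fields with $\langle\xi_j\rangle=0$. They need not be gradients. We assume:

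**(S)** The $\xi_j$ are supported in a compact set $V$ of diameter $O(1)$, they are $O(\sigma)$ in every $C^r$ norm, and $\delta=O(1)$. An open set $U$ contains $V$ and all segments from $G(\omega)$ to $G(\omega)-\epsilon\xi_j(\omega)$ with $\omega\in V$. Each derivative of positive order of $G^k$ is $O(1)$ on $U$, uniformly in $k\le m$.

Define
$$S\psi=\psi\circ G,\qquad L_j\psi=(D\psi\circ G)\,\xi_j,\qquad\Lambda\psi=\tfrac12\big\langle(D^2\psi\circ G)[\xi_j,\xi_j]\big\rangle,$$
$$\mathcal D=\frac1m\sum_{k<m}S^k\Lambda S^{m-1-k}-\frac1{m(m-1)}\sum_{i<k<m}\big\langle S^iL_jS^{k-i-1}L_jS^{m-1-k}\big\rangle.\tag{5}$$

**Proposition 1.** *Assume (S), and let $\varphi$ have bounded derivatives of every positive order. Uniformly in $\omega_0$,*
$$\mathbb E\varphi(\omega_m)=\varphi(G^m\omega_0)+m\epsilon^2\,\mathcal D\varphi(\omega_0)+O(m\eta^3+\delta^4).$$

*Proof.* Put
$$\Delta_j\psi=\psi\circ(G-\epsilon\xi_j)-\psi\circ G,\qquad \mathcal R=\langle\Delta_j\rangle,\qquad \mathcal N_j=\Delta_j-\mathcal R.$$
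These operators produce functions supported in $V$. If the derivatives of $\psi$ of positive order are bounded on $U$, then Taylor's formula and $\langle L_j\rangle=0$ give, in every $C^r$ norm,
$$\mathcal N_j\psi=-\epsilon L_j\psi+O(\eta^2)=O(\eta),\qquad\mathcal R\psi=\epsilon^2\Lambda\psi+O(\eta^3)=O(\eta^2).\tag{6}$$
Each bound is linear in finitely many derivative bounds of $\psi$.

Telescoping $(S^{n-k}\psi)(\omega_k)$, as in the weak error analysis of Talay & Tubaro (1990), gives
$$\psi(\omega_n)=\psi(G^n\omega_0)+\sum_{k<n}\big((\mathcal N_{\pi(k)}+\mathcal R)S^{n-1-k}\psi\big)(\omega_k).\tag{7}$$
This holds for each permutation separately, so $\psi$ may depend on $\pi$.

A *word* is a function
$$Z=Z_1S^{k_2-k_1-1}Z_2\cdots Z_rS^{m-1-k_r}\varphi,\qquad 0\le k_1<\dots<k_r<m,$$
where each letter $Z_i$ is $\mathcal N_{\pi(k_i)}$ or $\mathcal R$. If it has $p$ letters of the first kind and $p'$ of the second, its *weight* is $p+2p'$. By (S) and Equation 6, its norm in $\mathcal H$ is $O(\eta^{p+2p'})$. By linearity it is centered in its $p$ batch indices.

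Apply Equation 7 to $\varphi(\omega_m)$, and then repeatedly to every resulting term $Z(\omega_{k_1})$ of weight at most three. This writes $\varphi(\omega_m)-\varphi(G^m\omega_0)$ as the sum of $Z(G^{k_1}\omega_0)$ over all words of weight at most three, plus a sum of $Z(\omega_{k_1})$ over certain words of weight four or five.

Consider a word of the latter kind, and let $s=m-k_1$. Since $\omega_{k_1}$ is $\mathcal F_{k_1}$-measurable, Lemma 1 gives
$$|\mathbb EZ(\omega_{k_1})|\le K\,\mathbb E\big|\mathbb E[Z\mid\mathcal F_{k_1}]\big|_{\mathcal H}\le K\eta^{p+2p'}s^{-p/2}.$$
The other letters have at most $s^{p+p'-1}$ choices of positions. Each sequence of letter types therefore contributes at most
$$K\eta^{p+2p'}\sum_{s=1}^ms^{p/2+p'-1}\le K\delta^{p+2p'}=O(\delta^4).$$

The remaining words are evaluated at deterministic points. Those of type $\mathcal N$, $\mathcal N\mathcal R$ and $\mathcal R\mathcal N$ have mean zero. Those of type $\mathcal N\mathcal N\mathcal N$ contribute $O(m^3\cdot m^{-2}\eta^3)$ by Lemma 1. For centered $f$ and $i\ne k$ we have
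$$\mathbb Ef(\pi(i),\pi(k))=-\frac{\langle f(j,j)\rangle}{m-1}.$$
Hence, by Equation 6, the types $\mathcal R$ and $\mathcal N\mathcal N$ together contribute $m\epsilon^2\mathcal D\varphi(\omega_0)+O(m\eta^3)$. ∎

### 2.2 The Modified Loss and its Correction

We now prove Theorem 1. During the epoch, the iterates of SGD and GD stay within $KT$ of $\omega_0$. Cutting off the $\xi_j$ outside a larger ball changes neither these iterates nor $\mathcal D\varphi(\omega_0)$. Since $G=\mathrm{id}+O(\epsilon)$ in every $C^r$ norm and $m\epsilon\le T$, the discrete Gronwall inequality bounds the derivatives of $G^k$. So (S) holds with $U=\mathbb R^d$ and $\sigma=1$. As $\delta^4=hm\epsilon^3$, the remainder in Proposition 1 is $O(m\epsilon^3)$.

Let $J=\langle D\xi_j\,\xi_j\rangle\cdot\nabla$. On functions with bounded derivatives we have, in every $C^r$ norm,
$$S^k=e^{k\epsilon X}+O(\epsilon),\qquad L_j=Y_j+O(\epsilon),\qquad\Lambda=\tfrac12\langle Y_j^2\rangle-\tfrac12J+O(\epsilon).$$
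The first relation is the convergence of Euler's method for the flow and its variational equations.

Substitute these into Equation 5. The summands become Lipschitz functions of the times $i\epsilon$ and $k\epsilon$, so their averages differ from the corresponding continuous averages by $O(\epsilon)$. In the double sum, the omitted diagonal cells form a fraction $1/m$ of the triangle and $Q$ varies by $O(h)$, so they too cost $O(\epsilon)$. Therefore
$$m\epsilon^2\mathcal D\varphi(\omega_0)=\frac\epsilon2\int_0^hQ(t,t)\,dt-\frac\epsilon h\iint_{s<t}Q-\frac\epsilon2\int_0^h\big(e^{tX}Je^{(h-t)X}\varphi\big)(\omega_0)\,dt+O(m\epsilon^3).\tag{8}$$

One GD step agrees with gradient flow on $\widetilde C_{GD}=C+\frac\epsilon4|\nabla C|^2$ for time $\epsilon$, up to $O(\epsilon^3)$ (Barrett & Dherin, 2021). So $m$ steps agree with it up to $O(m\epsilon^3)$. Also $\widetilde C_{SGD}-\widetilde C_{GD}=\frac\epsilon4\langle|\xi_j|^2\rangle$, whose gradient is $\frac\epsilon2\langle D\xi_j\,\xi_j\rangle$ because $D\xi_j$ is symmetric. Variation of constants gives
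$$\varphi(\omega(h))=\varphi(G^m\omega_0)-\frac\epsilon2\int_0^h\big(e^{tX}Je^{(h-t)X}\varphi\big)(\omega_0)\,dt+O(m\epsilon^3).$$
Together with Equation 8 and Proposition 1, this proves Equation 1.

For Equation 2, expand
$$Q(s,t)=\big\langle\big(Y_j^2+sXY_j^2+(t-s)Y_jXY_j+(h-t)Y_j^2X\big)\varphi\big\rangle(\omega_0)+O(h^2).$$
The correction in Equation 1 is $\epsilon h/2$ times the difference between the averages of $Q$ on the diagonal and on the triangle. The vector $(s,t-s,h-t)$ has mean $(h/2,0,h/2)$ on the diagonal and $(h/3,h/3,h/3)$ on the triangle. The correction is thus
$$\frac{\epsilon h^2}{12}\big\langle(XY_j^2-2Y_jXY_j+Y_j^2X)\varphi\big\rangle(\omega_0)+O(\epsilon h^3),$$
which proves Equation 2. ∎

### Remarks on the Analysis

The order $m^2\epsilon^3$ is attained. Take $d=1$, $\omega_0=0$, $C=\omega-\sin\omega$ and $\hat C_j=C\pm\omega$. Here and below, $\pm$ means that $m$ is even and each sign is used for half of the batches. Equation 2 gives
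$$\mathbb E\,\omega_m-\omega(h)=-\tfrac1{12}m^2\epsilon^3\big(1+O(1/m+h)\big).$$

Gains of a factor $m$ from averaging over orderings are known for linear product formulas (Childs et al., 2019). Equation 1 covers nonlinear maps, and it retains all powers of $h$ at first order in $\epsilon$.

## 3 Implicit Regularization over Many Epochs

We now prove Theorem 2. We may assume that $\delta$ is smaller than any fixed constant, since otherwise Equation 4 is trivial for large $K$.

### 3.1 Localization near the Minima

Write $M_0^\rho$ for the open $\rho$-neighborhood of $M_0$. The next lemma, proved in Appendix B, allows us to use Proposition 1 for arbitrarily long epochs.

**Lemma 2.** *There are $\rho_0,c>0$ such that on $U=M_0^{\rho_0}$, for all $k,r\ge0$ and $\epsilon\le\epsilon_0$,*
$$\nu(G^k\omega)\le e^{-c\epsilon k}\nu(\omega),\qquad|G^{k+1}\omega-G^k\omega|\le K\epsilon e^{-c\epsilon k}\nu(\omega),$$
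$$|D^r(G^{k+1}-G^k)|\le K_r'\,\epsilon\,e^{-2^{-r}c\epsilon k}.$$

Summing over $k$, we see that $G^k$ converges on $U$, with all derivatives, to a map $\Phi$ into $M$. The derivatives of $G^k$ and $\Phi$ are bounded uniformly in $k$ and $\epsilon$, and
$$|G^k\omega-\Phi(\omega)|\le Ke^{-c\epsilon k}\nu(\omega),\qquad|G^k\omega-\omega|\le K\min(1,\epsilon k)\,\nu(\omega).\tag{9}$$

Let $\Omega$ be the set of points whose whole GD orbit lies in $M_0^{\rho_0/2}$. It is invariant under $G$, and by Equation 9 it contains a fixed neighborhood $M_0^{\rho_2}$. Choose $\rho_1$ so small that $M_0^{2\rho_1}$ and its image under $G$ lie in $M_0^{\rho_2/2}$, and the noise bounds hold on $M_0^{2\rho_1}$. Multiply the $\xi_j$ by a fixed smooth cutoff which equals one on $M_0^{\rho_1}$ and is supported in $M_0^{2\rho_1}$.

For small $\delta$, the resulting *localized iteration* satisfies (S) and preserves $\Omega$. It coincides with SGD until it leaves $M_0^{\rho_1}$. We work with it until the last step of the proof. We also extend $\Phi$ to $\mathbb R^d$ by a cutoff which leaves it unchanged on $M_0^{3\rho_0/4}$. Then $\Phi\circ G=\Phi$ on $\Omega$.

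Put $\bar h=\min(1,h)$, and note that $\delta\le\bar h$. Appendix C proves the following fluctuation bounds.

**Lemma 3.** *For the localized iteration started at $\omega_0\in\Omega$,*
$$\Big\|\max_{k\le m}|\omega_k-G^k\omega_0|\Big\|_4\le K\delta,\qquad\|\omega_m-G^m\omega_0\|_4\le K\delta\bar h,$$
$$\|\Phi(\omega_m)-\Phi(\omega_0)\|_4\le K\delta\big(\delta+\bar h\,\nu(\omega_0)\big).$$

### 3.2 The Drift of One Epoch

Let $v=\mathcal D\Phi$. Both $v$ and $Dv$ are $O(\sigma^2)$ on $U$, so $v$ is $O(\sigma^2)$-Lipschitz on the closure of $M_0^{\rho_0/2}$. Since $m\eta^3\le\delta^3$, Proposition 1 and Equation 9 give, for $\omega_0\in\Omega$,
$$\mathbb E\Phi(\omega_m)=\Phi(\omega_0)+m\epsilon^2v(\Phi(\omega_0))+O\big(\delta^3+\delta^2\nu(\omega_0)\big).\tag{10}$$

We claim that $v=b$ on $M_0$. Fix $x\in M_0$ and put $A=DG(x)=I-\epsilon H$. Then $G(x)=x$, $D\Phi(x)=\lim_k A^k=P$, and $S^k\Phi=\Phi$ near $x$. By the chain rule,
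$$(L_jS^iL_j\Phi)(x)=D^2\Phi[A^{i+1}\xi_j,\xi_j]+P\,D\xi_j\,A^i\xi_j .$$
Equation 5 therefore becomes
$$v(x)=-P\big\langle D\xi_j\,w(H)\xi_j\big\rangle+\big\langle D^2\Phi\big[(\tfrac12I-Aw(H))\xi_j,\ \xi_j\big]\big\rangle.\tag{11}$$
Differentiating $\Phi\circ G=\Phi$ twice at $x$ gives
$$D^2\Phi[Ae_\alpha,Ae_\beta]-\epsilon P\nabla^3C[e_\alpha,e_\beta]=D^2\Phi[e_\alpha,e_\beta].$$
Hence, for $\lambda_\alpha>0$,
$$D^2\Phi[e_\alpha,e_\beta]=-\frac{P\nabla^3C[e_\alpha,e_\beta]}{\lambda_\alpha+\lambda_\beta-\epsilon\lambda_\alpha\lambda_\beta}.$$
The denominator is at least $(1-|1-\epsilon\lambda_\alpha|)/\epsilon\ge c$. Terms with $\lambda_\alpha=0$ drop out of the second part of Equation 11, because $w(0)=\frac12$. Finally, $\xi_j=\nabla\hat C_j$ and $P\,D\xi_j=P\nabla^2\hat C_j$ at $x$. This gives Equation 3 and proves the claim.

### 3.3 Accumulating the Epochs

For $0\le\ell\le T/\delta^2$, put $x_\ell=\Phi(\omega_{\ell m})$ and $\nu_\ell=\nu(\omega_{\ell m})$. Since the permutations are independent, the estimates above apply to each epoch conditionally on the earlier ones.

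By Lemma 2,
$$\nu_{\ell+1}\le e^{-ch}\nu_\ell+|\omega_{(\ell+1)m}-G^m\omega_{\ell m}|.$$
Iterating, and using Lemma 3 and $1-e^{-ch}\ge\bar h/K$, we obtain
$$\nu_\ell\le e^{-ch\ell}\nu_0+\nu_\ell',\qquad\|\nu'_\ell\|_4\le K\delta.\tag{12}$$

Equation 10 gives
$$x_{\ell+1}=x_\ell+m\epsilon^2v(x_\ell)+\mu_\ell+\zeta_\ell,$$
where the $\mu_\ell$ are martingale differences and $|\zeta_\ell|\le K(\delta^3+\delta^2\nu_\ell)$. By Lemma 3 and Equation 12,
$$\sum_\ell\|\mu_\ell\|_2^2\le K\delta^2\sum_\ell\big(\delta^2+\bar h^2e^{-2ch\ell}\big)\le K\delta^2,\qquad\sum_\ell\|\zeta_\ell\|_2\le K\Big(\delta+\frac{\delta^2}{\bar h}\Big)\le K\delta.$$
Since $y$ stays in $M_0$, where $b=v$,
$$y((\ell+1)h)=y(\ell h)+m\epsilon^2v(y(\ell h))+O(\delta^4).\tag{13}$$
The map $m\epsilon^2v$ is $K\delta^2$-Lipschitz, and there are at most $T/\delta^2$ complete epochs. Doob's inequality and the discrete Gronwall inequality now give
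$$\Big\|\max_\ell|x_\ell-y(\ell h)|\Big\|_2\le K\delta.\tag{14}$$

Now let $n=\ell m+k$ with $0\le k<m$. By Equation 9,
$$|\omega_n-y(n\epsilon)|\le|\omega_n-G^k\omega_{\ell m}|+Ke^{-c\epsilon k}\nu_\ell+|x_\ell-y(\ell h)|+K\delta^2.$$
Lemma 3 and Equations 12 and 14 show that $\mathrm{err}_n\le W_\ell+W$ throughout epoch $\ell$, where $\|W_\ell\|_4\le K\delta$ and $\|W\|_2\le K\delta$. Markov's inequality gives the first bound in Equation 4. A union bound over the epochs gives the second:
$$\mathbb P\Big(\max_n\mathrm{err}_n>a\Big)\le K\delta^{-2}\frac{\delta^4}{a^4}+K\frac{\delta^2}{a^2}\le\frac{K\delta^2}{a^4}.$$

It remains to remove the localization. Choose $\rho\le\rho_1$ with $K\rho<\rho_1/2$. On the event $\max_n\mathrm{err}_n\le\rho_1/2$, the localized iteration stays in $M_0^{\rho_1}$ and so equals SGD. The complement has probability $O(\delta^2)$, which both bounds absorb. This completes the proof of Theorem 2. ∎

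## 4 Modified Losses and the Length of an Epoch

**Short epochs.** Since $|(1-\epsilon\lambda_\alpha)^i-1|\le i\epsilon\lambda_\alpha$, we have $w(\lambda_\alpha)=\frac12+O(h)$. Equation 3 then gives
$$b=-P\nabla C_{reg}+O(h\sigma^2).$$
Replacing $b$ by $-P\nabla C_{reg}$ adds $O(h\delta^2)$ to Equation 13, and hence $O(h)$ to Equation 14. As $\delta\le h$, Theorem 2 also holds for the flow $\dot y=-\epsilon P\nabla C_{reg}(y)$, with $h$ in place of $\delta$ in Equation 4. Thus, when $m\epsilon$ is small, the regularizer of Smith et al. governs individual runs over the whole horizon.

**Long epochs.** For $\lambda_\alpha>0$ we have $|w(\lambda_\alpha)|\le\frac1m\sum_{i\ge0}|1-\epsilon\lambda_\alpha|^i\le K/h$. If the $\xi_j$ are normal to $M$, Equation 11 gives
$$b=\tfrac12\big\langle D^2\Phi[\xi_j,\xi_j]\big\rangle+O(\sigma^2/h).$$
The leading term is the drift found by Li et al. (2022) for independent sampling, with the limit map of GD in place of that of gradient flow. So Equation 3 connects the two theories. The damping of curved directions by $w(H)$ is the effect which Beneventano (2023) identified in the one-epoch mean.

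**The drift need not be a gradient.** Write points of $\mathbb R^4$ as $(R\cos\theta,R\sin\theta,z)$ with $z\in\mathbb R^2$. In the $z$-plane, let $e_1=(\cos\theta,\sin\theta)$, $e_2=(-\sin\theta,\cos\theta)$ and $z_\alpha=z\cdot e_\alpha$. Near the circle $M=M_0=\{R=1,\ z=0\}$, set
$$C=\tfrac12(R-1)^2+z_1^2+\tfrac12z_2^2,\qquad\hat C_j=C\pm\sigma(z_1+z_2).$$
Assumption M holds with $\epsilon_0=\frac12$, and $e_1,e_2$ have eigenvalues $2$ and $1$. On $M$ we have $\xi_j=\pm\sigma(e_1+e_2)$. So $C_{reg}$ is constant on $M$ and predicts no motion along it.

However, $\partial_\theta(z_1+z_2)=z_2-z_1$ and $\partial_\theta C=z_1z_2$. Equation 3 therefore gives $b=-\sigma^2\kappa\,\partial_\theta$, where
$$\kappa=w(1)-w(2)+\frac{1-(1-2\epsilon)w(2)-(1-\epsilon)w(1)}{3-2\epsilon}.$$
Since $0\le w(2)\le w(1)\le\frac12$, we have $\kappa\ge\epsilon/2>0$. Moreover $\kappa\ge\frac13-O(1/h)$.

By Theorem 2, SGD started on $M$ completes any prescribed number of laps with probability tending to one. This holds as $\sigma\to0$ with $m$ and $\epsilon$ fixed. It also holds at fixed $\sigma$ when $m\epsilon\to\infty$ and $m\epsilon^2\to0$. A gradient flow has no nonconstant periodic orbit, so no modified loss on $M$ generates this motion, in any metric. Similar cycling under independent noise was found by Damian et al. (2021) and Li et al. (2022).

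**The scale $\delta$ is optimal.** On $\mathbb R^2$ with coordinates $(\theta,z)$, take $C=z^2/2$ and $\hat C_j=C\pm\sigma\theta$. The displacement $\theta_{m/2}-\theta_0$ is symmetric. Its variance is $\eta^2m^2/(4(m-1))\ge\delta^2/4$, and its fourth moment is $O(\delta^4)$ by Lemma 1. By the Paley–Zygmund inequality, it exceeds $c\delta$ with probability at least $c$, and likewise falls below $-c\delta$. Every deterministic prediction of $\omega_{m/2}$ therefore errs by at least $c\delta$ with probability at least $c$.

## 5 Discussion

Two parameters play different roles in shuffled SGD. The accumulated noise $\delta$ determines whether a run near a manifold of minima is close to deterministic. The epoch length $h$ determines which flow it follows. For $N$ examples and batch size $B$, if $\sigma\propto B^{-1/2}$, then $h=(\epsilon/B)N$ while $\delta\propto(\epsilon/B)\sqrt N$. Theorem 2 then extends the admissible range from $\epsilon/B\ll1/N$ to $\epsilon/B\ll1/\sqrt N$.

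Our constants depend on the dimension and on derivative bounds, so the results do not give numerical guarantees for large or nonsmooth networks. Like Smith et al., we hold the composition of the batches fixed. Theorem 2 requires a start near the minima, and its drift vanishes where the model interpolates every batch. It remains open to identify the random dynamics which arise when $\delta$ is of order one.

## A Centered Functions of a Random Permutation

We prove Lemma 1. Let $g$ be a function of $v\le m$ indices, bounded by one, whose sum over each of $u$ specified indices vanishes. We first show that its average over tuples of distinct indices is $O(m^{-\lceil u/2\rceil})$.

Expand the indicator of distinctness, $\prod_{\alpha<\beta}(1-\mathbf 1[j_\alpha=j_\beta])$. Up to sign, each term restricts the indices to be constant on the blocks of some partition. If a specified index forms a block by itself, the corresponding sum of $g$ vanishes. Otherwise there are at most $v-\lceil u/2\rceil$ blocks, so the sum has norm at most $m^{v-\lceil u/2\rceil}$. There are at least $(m/v)^v$ tuples of distinct indices, and the claim follows. The case $u=v=p$ is the first bound of the lemma.

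For the second bound, put $s=m-k$. The conditional expectation $\mathbb E[Z\mid\mathcal F_k]$ is the average of $f(\pi(I))$ over $p$-tuples $I$ of distinct positions in $\{k,\dots,m-1\}$. The $q$-th power of its norm is therefore the average over $I_1,\dots,I_q$ of the product of inner products
$$\prod_{i=1}^{q/2}f(\pi(I_{2i-1}))\cdot f(\pi(I_{2i})).$$
Group the terms by the pattern of coincidences among the $pq$ positions. Suppose a pattern has $v$ distinct positions, of which $u$ occur exactly once. Then $v\le(pq+u)/2$, so the pattern accounts for a fraction $O(s^{(u-pq)/2})$ of the terms. By the claim, each of these terms has expectation $O(m^{-u/2})=O(s^{-u/2})$. Summing over the finitely many patterns gives $O(s^{-pq/2})$. ∎

## B Gradient Descent near a Manifold of Minima

We prove Lemma 2. Smoothness of limit maps is classical (Falconer, 1983), but we need bounds which are uniform in $\epsilon$.

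By compactness it suffices to work near one point of $M_0$. Use tubular coordinates $(x,z)$ built from an orthonormal normal frame, so that $\nu=|z|$. The map $G$ is jointly smooth in $(\epsilon,x,z)$, and it is the identity when $\epsilon=0$ or $z=0$. Hence
$$G(x,z)=(x+\epsilon E_1z,\ z+\epsilon E_2z)$$
for smooth matrix functions $E_1,E_2$ of $(\epsilon,x,z)$.

At $z=0$, the matrix $E_2$ is the restriction of $-H$ to the normal space. By Assumption M, after shrinking the chart, $\|I+\epsilon E_2\|\le1-c\epsilon$ for all $\epsilon\le\epsilon_0$. The GD iterates thus satisfy $|z_k|\le e^{-c\epsilon k}|z_0|$, and step $k$ has length at most $K\epsilon|z_k|$. Orbits starting in a smaller neighborhood therefore stay in the chart. This proves the first two bounds.

Put $c_r=2^{-r}c$. We show by induction on $r$ that the derivatives with respect to the starting point satisfy
$$\alpha_k:=|D^rx_k|=O(1),\qquad\beta_k:=|D^rz_k|=O(e^{-c_r\epsilon k}).$$
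The case $r=0$ was just proved. For $r\ge1$, every term of $D^r(E_iz_k)$ other than $E_iD^rz_k$ contains a factor $D^{r'}z_k$ with $r'<r$, and at most one derivative of the orbit of order $r$. With $\gamma_k=K\epsilon e^{-c_{r-1}\epsilon k}$, the induction hypothesis gives
$$\alpha_{k+1}\le\alpha_k+K\epsilon\beta_k+\gamma_k(1+\alpha_k+\beta_k),\qquad\beta_{k+1}\le(1-c\epsilon)\beta_k+\gamma_k(1+\alpha_k+\beta_k).$$
Hence $u_k=1+\alpha_k+e^{c_r\epsilon k}\beta_k$ satisfies
$$u_{k+1}\le(1+K\epsilon e^{-c_r\epsilon k})\,u_k.$$
The product of these factors is bounded uniformly in $\epsilon$, which completes the induction.

Finally, $G^{k+1}-G^k=-\epsilon\nabla C\circ G^k$, and in the chart $\nabla C$ is a smooth matrix times $z$. The third bound follows. ∎

## C Fluctuations within One Epoch

We prove Lemma 3. Let $|\psi|_*$ be the supremum on $U$ of the derivatives of $\psi$ of orders $1,\dots,d+2$, and put
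$$I_n(\psi)=\sum_{k<n}(\Delta_{\pi(k)}\psi)(\omega_k).$$
We claim that, for even $q$,
$$\Big\|\max_{n\le m}|I_n(\psi)|\Big\|_q\le K\delta|\psi|_*,\qquad\|I_m(\psi)\|_4\le K\delta|\psi|_*\Big(\delta+\max_{k\le m}\|\omega_k-\omega_0\|_8\Big).\tag{15}$$

Normalize $|\psi|_*=1$. The terms $\mathcal R\psi$ contribute $O(m\eta^2)=O(\delta^2)$. Put $f_j=\mathcal N_j\psi$ and $g_k=\mathbb E[f_{\pi(k)}\mid\mathcal F_k]$. The terms $(f_{\pi(k)}-g_k)(\omega_k)$ are martingale differences of size $O(\eta)$. By the Burkholder–Davis–Gundy inequality, their maximal partial sum is $O(\delta)$ in $L^q$. By Lemma 1,
$$\sum_{k<m}\big\||g_k|_{\mathcal H}\big\|_q\le K\eta\sum_{k<m}(m-k)^{-1/2}\le K\delta.$$
This proves the first claim.

For the second, note that $\sum_{k<m}f_{\pi(k)}(\omega_0)=0$. We may therefore replace $f_j$ by $f_j-f_j(\omega_0)$ in the full sum. The martingale differences are then at most $K\eta|\omega_k-\omega_0|$, and the conditional means are at most $K|g_k|_{\mathcal H}|\omega_k-\omega_0|$. The same argument, with Hölder's inequality, proves the second claim.

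Now apply Equation 7 to $\psi=\mathrm{id}$, and write each $G^{n-1-k}$ as a telescoping sum. This gives
$$\omega_n-G^n\omega_0=I_n(\mathrm{id})+\sum_{i=0}^{n-2}I_{n-1-i}(G^{i+1}-G^i).\tag{16}$$
By Lemma 2, $\sum_{i<m}|G^{i+1}-G^i|_*\le K\bar h$. The first part of Equation 15 therefore yields the first bound of Lemma 3, in $L^8$ as well as $L^4$. With Equation 9, it follows that
$$\max_{k\le m}\|\omega_k-\omega_0\|_8\le K\big(\delta+\bar h\,\nu(\omega_0)\big)\le K\bar h.$$

At $n=m$, the sum in Equation 16 is $O(\delta\bar h)$ in $L^4$ by the first part of Equation 15, and $I_m(\mathrm{id})$ is $O(\delta\bar h)$ by the second part. This is the second bound. Finally, $\Phi\circ G=\Phi$ on $\Omega$ implies $\Phi(\omega_m)-\Phi(\omega_0)=I_m(\Phi)$, and the second part of Equation 15 gives the third bound. ∎
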